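# On conic hulls and barrier functions that are self-concordant only along a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a function on an open convex set $\mathcal S$ such that $\exp(-F/\mu)$ is concave. Suppose that $F$ is a self-concordant barrier function on each section of $\mathcal S$ parallel to a fixed subspace of codimension $k$. No differentiability is assumed in the other $k$ variables. We show that the conic hull of $\mathcal S$ has a logarithmically homogeneous self-concordant barrier with parameter $168(4\mu+k+1)$, whatever the dimension of $\mathcal S$.

In two cases, the same construction has the best possible leading constant. For the epigraph of any map of $k$ variables that is convex with respect to a cone with a $\nu$-normal barrier, it gives $\nu+k+1$. For an intersection of sets whose barrier parameters have sum $\mu$ and maximum $\bar\mu$, it gives $\mu+\mathcal O(\sqrt{\bar\mu\mu})$, whereas the bound of Freund, Jarre, and Schaible exceeds $256\mu/27$.

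*Key words:* Conic hull; Barrier function; Self-concordance; Fractional programs; Legendre transform; Log-concavity

## 1. Conic hulls and parallel sections

The *conic hull* of an open convex set $\mathcal S$ is the open convex cone

$$\tilde{\mathcal S}=\{(tx,t)\mid x\in\mathcal S,\ t>0\}. \tag{1}$$

Fractional programs become convex on this cone. If $x_1>0$ on $\mathcal S$, the substitution $t=1/x_1$, $y=tx$ of [2, 15] turns the minimization of $x_2/x_1$ over $\mathcal S$ into the minimization of $y_2$ over $\tilde{\mathcal S}\cap\{y_1=1\}$. An interior-point method for the new problem needs a barrier for $\tilde{\mathcal S}$.

Starting from a $\mu$-self-concordant barrier $F$ for $\mathcal S$, Nesterov and Nemirovskii [12] obtained such a barrier, with parameter $800\mu$, in the form

$$\vartheta\,\bigl(F(y/t)-\alpha\mu\log t\bigr). \tag{2}$$

Freund, Jarre, and Schaible [5] optimized $\vartheta$ and $\alpha$. Their parameter is $\gamma(\mu)\mu$, where $256/27<\gamma(\mu)<24.37$; see also [8, 11].

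For $\vartheta=\alpha=1$, the function (2) is already convex, and it is self-concordant on each hyperplane $t=\text{const}$. The whole factor $\gamma(\mu)$ is therefore spent on one variable, and the proofs depend on the explicit, smooth way in which that variable enters. This suggests a question. *If a barrier is self-concordant in all but $k$ variables, and only a convexity property is known in those, can it be repaired, and at what cost?*

We show that it can be repaired whenever $\exp(-F/\mu)$ is concave, and that the resulting parameter is $\mathcal O(\mu+k)$ (Theorem 6). Up to the constant, the case $k=0$ is the theorem on conic hulls. The case in which all variables are exceptional is the existence of a barrier whose parameter is of the order of the dimension.

If the sections are translates of one cone, each exceptional variable costs at most one unit (Theorem 7). If $F$ is a sum of many barriers with bounded parameters, the factor $\gamma(\mu)$ can be replaced by a factor that tends to one (Theorem 8).

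Section 2 collects definitions and known facts, Section 3 contains the construction and the proofs, and Section 4 treats applications and limitations. All convex sets are nonempty and open unless closures are indicated.

## 2. Self-concordant barrier functions

A *barrier function* for a convex set is finite on the set and tends to $\infty$ at each boundary point. We give it the value $\infty$ outside the set. Following [5], we keep the two conditions of [12] apart.

**Definition 1.** *A convex $C^3$ function $f$ is self-concordant if its restrictions $\psi$ to lines satisfy the first of the inequalities*

$$|\psi'''|\le 2(\psi'')^{3/2},\qquad (\psi')^2\le\mu\,\psi''. \tag{3}$$

*It is self-limiting with parameter $\mu$ if they satisfy the second. A barrier function with both properties is a $\mu$-self-concordant barrier. A self-concordant barrier function for a cone is $\nu$-normal if $f(\lambda x)=f(x)-\nu\log\lambda$ for all $\lambda>0$.*

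A $\nu$-normal barrier is a $\nu$-self-concordant barrier. Its composition with a linear map is $\nu$-normal for the inverse image of the cone, if that is nonempty [12, Section 2.3].

Self-limitation says exactly that $\exp(-f/\mu)$ is concave. In this form it needs no derivatives.

**Definition 2.** *Let $\mathcal S\subseteq\mathbb R^n\times\mathbb R^k$ be convex, where $n,k\ge0$. A function $F:\mathcal S\to\mathbb R$ is a sectional barrier with parameter $\mu>0$ if*

(i) *$\exp(-F/\mu)$ is concave on $\mathcal S$, and*

(ii) *$F(\cdot,w)$ is a self-concordant barrier function for $\mathcal S_w=\{x\mid(x,w)\in\mathcal S\}$ whenever this section is nonempty.*

A sectional barrier need not be differentiable in $w$. It may also stay bounded as $w$ approaches the boundary of its range.

We write $f^*(u)=\sup_x\{u^Tx-f(x)\}$. For a cone $\mathcal K$, we set
$$\mathcal K^-=\{p\mid p^T\zeta<0\text{ for all }\zeta\in\overline{\mathcal K}\setminus\{0\}\}.$$
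The functions $\omega(s)=s-\log(1+s)$ and $\omega_*(s)=-s-\log(1-s)$, with $\omega_*(s)=\infty$ for $s\ge1$, are conjugate to each other on $[0,\infty)$.

**Lemma 3.** ([12, Sections 2.1 and 2.4], [10, Section 4.1]) *Let $f$ be a self-concordant barrier function.*

a) *With $\|h\|_x^2=D^2f(x)[h,h]$, we have*

$$|D^3f(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x, \tag{4}$$

$$\omega(\|h\|_x)\le f(x+h)-f(x)-Df(x)[h]\le\omega_*(\|h\|_x). \tag{5}$$

b) *Suppose that the domain of $f$ contains no line. Then $\{f^*<\infty\}$ is open, and $f^*$ is a self-concordant barrier function for this set, with positive definite Hessian. If $f$ is self-limiting with parameter $\mu$, then $D^2f^*(u)[u,u]\le\mu$. If $f$ is $\nu$-normal for $\mathcal K$, then $f^*$ is $\nu$-normal for $\mathcal K^-$.*

We may assume that $\mathcal S$ contains no line. Indeed, the lineality space of $\mathcal S$ has a complement of the form $X\times W$, with subspaces $X\subseteq\mathbb R^n$ and $W\subseteq\mathbb R^k$. A sectional barrier restricts to a sectional barrier for $\mathcal S\cap(X\times W)$, and $\tilde{\mathcal S}$ is a linear inverse image of the conic hull of this set.

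## 3. Main results

Let $F$ be a sectional barrier with parameter $\mu$. Write the points of $\tilde{\mathcal S}$ as $(y,z)$, where $y=tx$ and $z=(tw,t)$, and let $Z\subseteq\mathbb R^{k+1}$ be the open cone of all such $z$. For constants $\beta\ge1$ and $\kappa\ge\beta\mu$, put

$$\Phi(y,z)=\beta F(y/t,w)-\kappa\log t. \tag{6}$$

We maximize over the variables in which $\Phi$ is self-concordant and integrate over the others. For $p=(u,v)\in\mathbb R^n\times\mathbb R^{k+1}$, let

$$A(p,z)=\sup_y\{u^Ty+v^Tz-\Phi(y,z)\},\qquad \Lambda(p)=\log\int_Z e^{A(p,z)}\,dz. \tag{7}$$

Our barrier is $F^+=(\vartheta\Lambda)^*$ for a suitable $\vartheta\ge1$.

For $k=0$, a supremum in place of the integral would lead back to (2). Integration over *all* variables underlies the characteristic-function barrier of Güler [6] and the entropic barrier of Bubeck and Eldan [1]; see also [3]. Pafis [13] treats $s$-concave measures, and for bounded $\mathcal S$ his result, applied to the density $e^{-F}$, gives the parameter $\mu+n+k$. From these works we take the idea of reading self-concordance as a bound on a third moment. The mixed transform (7) avoids the term $n$, but the random variables that occur in it need not have log-concave densities.

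**Lemma 4.** *The function $\Lambda$ is a $C^3$ barrier function for $\mathcal P=\tilde{\mathcal S}^-$, and the integral in* (7) *may be differentiated three times under the integral sign. Moreover,*
$$\Lambda(\lambda p)=\Lambda(p)-(\kappa+k+1)\log\lambda\qquad(\lambda>0).$$

*Proof.* The function $e^{-\Phi/\kappa}$ is the perspective of the concave function $(e^{-F/\mu})^{\beta\mu/\kappa}$. It is therefore positive, concave, and homogeneous of degree one. In particular, $\Phi$ is convex, and there is a constant $c$ with

$$-\Phi(\zeta)\le c+\kappa\log\|\zeta\|,\qquad \Phi(\zeta+\zeta')\le\Phi(\zeta) \tag{8}$$

for all $\zeta\in\tilde{\mathcal S}$ and all $\zeta'$ in the closure of $\tilde{\mathcal S}$. Since $\Phi$ is convex, $A(p,\cdot)$ is concave on $Z$ for every $p$. It is either finite or identically $\infty$. The homogeneity of $\Lambda$ follows from $A(\lambda p,z)=A(p,\lambda z)-\kappa\log\lambda$.

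Fix a closed ball of radius $2R$ in $\mathcal P$. By (8), on this ball we have
$$A(p,z)\le\bar A(z):=c_1-c_2\|z\|,\qquad c_2>0.$$
Hence $\Lambda$ is finite there, and $A(\cdot,z)$ is self-concordant by Lemma 3b).

Let $p$ lie in the concentric ball of radius $R$, and put $T=\bar A(z)-A(p,z)\ge0$. Let $A'$, $A''$, $A'''$ be the derivatives of $A(\cdot,z)$ at $p$ along a vector of length $R$. Applying (5) to this vector and its negative gives $|A'|+\omega(\sqrt{A''})\le T$. Also, $|A'''|\le2(A'')^{3/2}$. The derivatives of $e^A$ up to order three are thus bounded by a multiple of $(1+T)^3e^{-T}e^{\bar A(z)}$, and hence by a multiple of the integrable function $e^{\bar A}$. This proves the assertions on differentiability.

Now let $p=(u,v)\in\partial\mathcal P$. There is a nonzero $(y_0,z_0)$ in the closure of $\tilde{\mathcal S}$ with $u^Ty_0+v^Tz_0=0$. If $z_0\ne0$, then (8) gives $A(p,z+\lambda z_0)\ge A(p,z)$ for all $\lambda\ge0$, so the integral in (7) diverges. If $z_0=0$, then (8) shows that $\Phi(\cdot,z)^*$ is infinite at $u+\lambda y_0$ for all $\lambda>0$. Since its domain is open, $A(p,z)=\infty$, and the integral again diverges. As $A(\cdot,z)$ is lower semicontinuous, Fatou's lemma shows that $\Lambda$ tends to $\infty$ at $p$. □

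Fix $p\in\mathcal P$ and a direction $\dot p=(h,\eta)$, where $h\in\mathbb R^n$. Set

$$\psi(\tau)=\Lambda(p+\tau\dot p),\qquad \phi_z(\tau)=A(p+\tau\dot p,z)-\psi(0)-\tau\psi'(0),$$

$$\ell(z)=\phi_z(0),\qquad a(z)=\phi_z'(0),\qquad \rho(z)=\phi_z''(0)^{1/2}.$$

We regard $z$ as a random vector with the log-concave density $e^\ell$. Then $Ea=0$, and the preceding proof shows that $a$ and $\rho$ have finite third absolute moments. Differentiation gives

$$d_2:=\psi''(0)=E[a^2+\rho^2],\qquad d_3:=\psi'''(0)=E[a^3+3a\rho^2+\phi_z'''(0)]. \tag{9}$$

Suppose that

$$d_3\le2\sqrt\vartheta\;d_2^{3/2} \tag{10}$$

for all $p$ and $\dot p$. Replacing $\dot p$ by $-\dot p$ gives the same bound for $|d_3|$. Then $\vartheta\Lambda$ is a normal barrier for $\mathcal P$, and by Lemma 3b), *$F^+$ is a $\vartheta(\kappa+k+1)$-normal barrier for $\tilde{\mathcal S}$.*

All three proofs of (10) use the next lemma. Its first part combines Prékopa's theorem with a classical bound on the skewness of distributions with increasing failure rate, due to van Zwet [16]. For log-concave densities, the same bound appears in [1]. We include the short argument.

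**Lemma 5.** a) *Let $Y$ be a real random variable with $E|Y|^3<\infty$ and $\Pr(Y\ge\xi\mid z)=e^{-J(z,\xi)}$. If $J(z,\xi)-\ell(z)$ is convex in $(z,\xi)$, then*
$$E(Y-EY)^3\le2(\operatorname{Var}Y)^{3/2}.$$

b) *Let $b$ be a function on $Z$ with $E|b|^3<\infty$ and standard deviation $\sigma$. If $\theta>0$ and $\ell+b/\theta$ is concave, then*
$$E(b-Eb)^3\le\Gamma(\sigma,\theta):=2(\sigma^2+\theta^2)^{3/2}-2\theta^3.$$

*Proof.* a) Marginals of log-concave functions are log-concave [14]. Hence $G(\xi)=\Pr(Y\ge\xi)=\int_Ze^{\ell-J}\,dz$ is log-concave. We may assume that $Y$ has mean and variance one, like a standard exponential variable $X$. Put $\Delta(\xi)=G(\xi)-\min\{1,e^{-\xi}\}$. Then

$$j\int\xi^{j-1}\Delta(\xi)\,d\xi=EY^j-EX^j,\qquad j=1,2,3,$$

and this vanishes for $j=1,2$.

The set $\{\Delta>0\}=\{\xi>0\mid\log G(\xi)+\xi>0\}$ is an interval. If it is empty, then $\Delta=0$ almost everywhere. Otherwise, let $\xi_1\le\xi_2$ be its endpoints. If $\xi_2=\infty$, then $(\xi-\xi_1)\Delta$ is nonnegative and has integral zero, so again $\Delta=0$ almost everywhere. If $\xi_2<\infty$, then

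$$\int\xi^2\Delta\,d\xi=\int(\xi-\xi_1)(\xi-\xi_2)\Delta\,d\xi\le0.$$

In all cases, $E(Y-1)^3\le E(X-1)^3=2$.

b) Let $Y=b(z)+\theta X$, with $X$ independent of $z$. Then
$$J-\ell=\max\{-\ell,\ \xi/\theta-\ell-b/\theta\}$$
is convex. The variance of $Y$ is $\sigma^2+\theta^2$, and its third central moment is $E(b-Eb)^3+2\theta^3$. Now apply part a). □

If $h=0$, then $\phi_z$ is affine in $\tau$ and $a$ is affine in $z$. Letting $\theta\to0$ in Lemma 5b) gives (10) with $\vartheta=1$. From now on, we assume that $h\ne0$, so that $\rho>0$.

**Theorem 6.** *If a convex set $\mathcal S\subseteq\mathbb R^n\times\mathbb R^k$ has a sectional barrier with parameter $\mu$, then $\tilde{\mathcal S}$ has a normal barrier with parameter*
$$168\,(4\mu+k+1).$$
*Its restriction to $t=1$ is a self-concordant barrier for $\mathcal S$ with the same parameter.*

*Proof.* Take $\beta=4$ and $\kappa=4\mu$. Then $A(\cdot,z)/4$ is self-concordant. Hence $\phi_z'''(0)\le\rho^3$, and (5) gives

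$$4\omega(\rho\tau/2)\le\phi_z(\tau)-\ell-a\tau\le4\omega_*(\rho\tau/2),\qquad\tau\ge0. \tag{11}$$

We construct a random variable to which Lemma 5a) applies and whose moments can be compared with $d_2$ and $d_3$. Define

$$J(z,\xi)=\ell(z)+\sup_{\tau\ge0}\{\tau\xi-\phi_z(\tau)\}.$$

Each $\phi_z(\tau)$ is concave in $z$, so $J-\ell$ is jointly convex. As a function of $\xi$, $J$ is nondecreasing and left-continuous, and it vanishes for $\xi\le a(z)$. Taking conjugates in (11), we obtain

$$(1-s/2)_+^4\,e^{2s}\le e^{-J(z,\,a+\rho s)}\le(1+s/2)^4e^{-2s},\qquad s\ge0. \tag{12}$$

Thus $\Pr(Y\ge\xi\mid z)=e^{-J(z,\xi)}$ defines a random variable $Y=a+\rho U$ with $U\ge0$.

Let $m_j=E[U^j\mid z]$. By (12), these moments are bounded uniformly in $z$, so $E|Y|^3<\infty$. Multiplying (12) by $2s$ and integrating gives

$$1<\frac{231-3e^4}{64}\le m_2\le\frac{231}{64}. \tag{13}$$

First we compare third moments. We have

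$$E[Y^3\mid z]-(a^3+3a\rho^2+\rho^3)=\rho\,\bigl(3m_1a^2+3(m_2-1)a\rho+(m_3-1)\rho^2\bigr).$$

The Cauchy–Schwarz inequality and (13) give $m_1m_3\ge m_2^2$ and $m_1\le\sqrt{m_2}\le m_2$. Therefore

$$m_1(m_3-1)\ge m_2^2-m_2\ge(m_2-1)^2,$$

and the quadratic form in parentheses is positive semidefinite. By (9), it follows that $d_3\le EY^3$.

Next we compare second moments. Since
$$E[Y^2\mid z]\le(|a|+\sqrt{m_2}\,\rho)^2\le(1+m_2)(a^2+\rho^2),$$
we have $EY^2\le\frac{295}{64}d_2$.

Finally, let $m=EY\ge0$ and $\sigma^2=\operatorname{Var}Y$. Lemma 5a) gives

$$EY^3\le2\sigma^3+3\sigma^2m+m^3\le\sqrt{4+2\sqrt2}\;(\sigma^2+m^2)^{3/2}.$$

The last inequality holds because $(2+3s+s^3)(1+s^2)^{-3/2}$ attains its maximum over $s\ge0$ at $s=\sqrt2-1$. Since $(4+2\sqrt2)(295/64)^3<4\cdot168$, we obtain (10) with $\vartheta=168$. □

The order $\mu+k$ cannot be improved. If $\mathcal S$ is the positive orthant, then $F=-\sum_{i=1}^n\log x_i$ is a sectional barrier with $\mu=n$. Every self-concordant barrier for $\tilde{\mathcal S}$ has parameter at least $\mu+k+1$ [12, Proposition 2.3.6].

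The next theorem matches this lower bound when the sections are translates of one cone $\mathcal C$. A map $f$ on a convex set is called *$\mathcal C$-convex* if

$$\lambda f(w)+(1-\lambda)f(w')-f(\lambda w+(1-\lambda)w')\in\overline{\mathcal C}$$

for all $w,w'$ and $0\le\lambda\le1$.

The standard rule for epigraphs of such maps [12, Section 5.1] requires $f$ to be $C^3$ and *compatible* with its domain, which means that its third derivative is dominated by its second in the order defined by $\mathcal C$. The resulting parameter grows with the constant in this domination. Compatibility has been verified for important classes of matrix functions in [4, 7]. For the following bound, it is not needed.

**Theorem 7.** *Let $\mathcal C\subset\mathbb R^n$ be a convex cone that contains no line and has a $\nu$-normal barrier. Let $\mathcal D\subseteq\mathbb R^k$ be convex, and let $f:\mathcal D\to\mathbb R^n$ be any $\mathcal C$-convex map. Then the conic hull of*
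$$\mathcal S=\{(x,w)\mid w\in\mathcal D,\ x-f(w)\in\mathcal C\}$$
*has a $(\nu+k+1)$-normal barrier. For integer $\nu$, no smaller bound holds in general.*

*Proof.* The functions $u^Tf$ with $u\in\mathcal C^-$ are concave. Hence $f$ is continuous and $\mathcal S$ is open. Removing lines as in Section 2 preserves the form of $\mathcal S$ and can only decrease $k$.

Let $H$ be the barrier for $\mathcal C$. The positive concave function $e^{-H/\nu}$ is nondecreasing along $\overline{\mathcal C}$. Therefore $F(x,w)=H(x-f(w))$ is a sectional barrier with parameter $\nu$.

Take $\beta=1$ and $\kappa=\nu$. The perspective $\tilde f(tw,t)=tf(w)$ is $\mathcal C$-convex, and $\Phi(y,z)=H(y-\tilde f(z))$. Thus

$$A(p,z)=H^*(u)+u^T\tilde f(z)+v^Tz.$$

In particular, $\rho^2=D^2H^*(u)[h,h]$ does not depend on $z$. By (5), the point $u+h/\rho$ lies in the closure of $\mathcal C^-$. It follows that

$$\ell+a/\rho=(u+h/\rho)^T\tilde f+\text{an affine function}$$

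is concave. By (9) and Lemma 5b) with $\theta=\rho$,

$$d_3\le Ea^3+2\rho^3\le2(Ea^2+\rho^2)^{3/2}=2d_2^{3/2}.$$

This is (10) with $\vartheta=1$. The orthant example above proves the last assertion. □

We now return to the setting of [5], where $k=0$. The feasible set of a fractional program is usually given by several constraints, and its barrier is a sum. Applied to the sum or to each term, the bound of [5] loses a factor greater than $256/27$. For many constraints of comparable size, this loss can be avoided asymptotically.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $\mathcal S=\mathcal S_1\cap\dots\cap\mathcal S_m$, where $\mathcal S_i$ has a $\mu_i$-self-concordant barrier $F_i$ and $\mu_i\ge1$. Put $\mu=\sum_i\mu_i$ and $\bar\mu=\max_i\mu_i$. Then $\tilde{\mathcal S}$ has a normal barrier with parameter at most*
$$\mu+C\sqrt{\bar\mu\mu}.$$

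*Proof.* The cone $\tilde{\mathcal S}$ is a linear inverse image of the conic hull of $\mathcal S_1\times\dots\times\mathcal S_m$. We may therefore assume that $\mathcal S$ is this product, that no factor contains a line, and that $F(x)=\sum_iF_i(x_i)$. Put

$$L=1+\sqrt{\bar\mu},\qquad r=100L\sqrt\mu,\qquad \varepsilon=L/\sqrt r,$$

and take $\beta=1$ and $\kappa=\mu+r$. Note that $\varepsilon^2\le1/50$. All constants implied by $\mathcal O$ below are absolute, and $\|\cdot\|_j$ denotes the $L^j$ norm of a random variable.

It suffices to prove (10) with $\vartheta=1+\mathcal O(\varepsilon^2)$, because then
$$\vartheta(\kappa+1)=\mu+\mathcal O(r+\varepsilon^2\mu)=\mu+\mathcal O(L\sqrt\mu).$$
We do this by showing that $\rho$ is nearly constant, so that the proof of Theorem 7 applies up to small errors.

*Step 1: derivative bounds.* Here $z=t$ and
$$A(p,t)=\sum_iF_i^*(tu_i)+vt+(\mu+r)\log t.$$
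With all derivatives of $F_i^*$ taken at $tu_i$, put $\rho_i^2=D^2F_i^*[th_i,th_i]$. Then $\rho^2=\sum_i\rho_i^2$, and

$$\begin{aligned}
t^2\ell''&=\sum_iD^2F_i^*[tu_i,tu_i]-\mu-r,\\
t(\rho_i^2)'&=2\rho_i^2+D^3F_i^*[tu_i,th_i,th_i],\\
t^2a''&=\sum_i\bigl(2D^2F_i^*[tu_i,th_i]+D^3F_i^*[tu_i,tu_i,th_i]\bigr).
\end{aligned}$$

Lemma 3 and the Cauchy–Schwarz inequality give

$$t^2\ell''\le-r,\qquad |t\rho'|\le L\rho,\qquad |t^2a''|\le2L\sum_i\sqrt{\mu_i}\,\rho_i\le\frac r{50}\,\rho. \tag{14}$$

The function $\ell(t)+\log t$ tends to $-\infty$ at both ends of $(0,\infty)$. After scaling $p$ and $\dot p$, we may assume that its maximum is at $t=1$ and that $\rho(1)=1$. With $\lambda=\log t$ and $\delta=e^{L|\lambda|}-1$, the second inequality in (14) gives

$$(1+\delta)^{-1}\le\rho\le1+\delta. \tag{15}$$

*Step 2: concentration.* The density of $\lambda$ is $e^g$, where $g(\lambda)=\ell(e^\lambda)+\lambda$. By (14), $(\ell+\log t)''\le-r/t^2$. Integrating from $1$ to $t$, we find

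$$-\operatorname{sgn}(\lambda)\,g'(\lambda)\ge r(1-e^{-|\lambda|})\ge\frac rL\cdot\frac{\delta}{1+\delta}.$$

In particular, $e^g$ is bounded by a multiple of $e^{-r|\lambda|}$. Let $\chi=\operatorname{sgn}(\lambda)\,\delta^{11}(1+\delta)$. Since $r>12L$, integration by parts is justified and gives $E[-g'\chi]=E\chi'$. Together with Hölder's inequality, this yields

$$\frac rL\,E\delta^{12}\le12L\,E[\delta^{10}(1+\delta)^2]\le12L\,\|\delta\|_{12}^{10}\,(1+\|\delta\|_{12})^2.$$

Thus $\|\delta\|_{12}\le\sqrt{12}\,\varepsilon\,(1+\|\delta\|_{12})$. As $\sqrt{12}\,\varepsilon<1/2$, we conclude that

$$\|\delta\|_{12}\le7\varepsilon<1. \tag{16}$$

Put $\bar\rho=E\rho$, $\sigma^2=Ea^2$, and $V=\sigma^2+\bar\rho^2\le d_2$. By (15), (16), and Jensen's inequality, $1/2\le\bar\rho\le2$, so $V\ge1/4$. Also, $\|\rho-\bar\rho\|_3=\mathcal O(\varepsilon)$. Hence

$$E\rho^3=\bar\rho^3+\mathcal O(\varepsilon^2),\qquad E[a\rho^2]=E[a(\rho^2-1)]=\mathcal O(\varepsilon\sigma). \tag{17}$$

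*Step 3: the third moment of $a$.* Define $q$ by

$$q(1)=q'(1)=0,\qquad t^2q''=\frac r{50}(\rho-2)_+.$$

By (14), $t^2(a-q)''\le r/25$. Therefore $\ell+(a-q)/\theta$ is concave for $\theta=\bar\rho/2\ge1/4$.

To estimate $q$, we use $(\rho-2)_+\le(\delta-1)_+\le\delta^2$ and

$$\int_1^t\frac{t-s}{s^2}\,ds=t-1-\log t\le(e^{|\lambda|}-1)^2\le\frac{\delta^2}{L^2}.$$

Since $\delta$ increases as $t$ moves away from $1$, Taylor's formula, (14), and (15) give

$$0\le q\le\frac{\delta^4}{\varepsilon^2},\qquad |a(t)-a(1)-a'(1)(t-1)|\le\frac{(1+\delta)\delta^2}{\varepsilon^2}.$$

By (16), $\|q\|_3=\mathcal O(\varepsilon^2)$ and $\|a-a'(1)(t-Et)\|_3=\mathcal O(1)$.

For a random variable with a log-concave density, the $L^3$ norm is at most an absolute constant times the $L^2$ norm [9, Section 5]. Applying this to $t-Et$ gives $\|a\|_3=\mathcal O(\sigma+1)=\mathcal O(\sqrt V)$. Consequently, passing from $a$ to $a-q$ changes the third central moment by $\mathcal O(\varepsilon^2V)$ and the standard deviation by $\mathcal O(\varepsilon^2)$. Lemma 5b), applied to $a-q$, now gives

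$$Ea^3\le\Gamma(\sigma,\bar\rho/2)+\mathcal O(\varepsilon^2V). \tag{18}$$

*Step 4: conclusion.* For $0<\theta\le\bar\rho$, we have

$$\frac{\partial\Gamma}{\partial\theta}=\frac{6\theta\sigma^2}{\sqrt{\sigma^2+\theta^2}+\theta}\ge\frac{3\theta\sigma^2}{\sqrt V}.$$

Integration from $\bar\rho/2$ to $\bar\rho$ shows that
$$\Gamma(\sigma,\bar\rho/2)\le2V^{3/2}-2\bar\rho^3-\frac{\sigma^2}{4\sqrt V}.$$
We insert (17), (18), and $\phi_t'''(0)\le2\rho^3$ into (9). For an absolute constant $c$, this gives

$$d_3\le2V^{3/2}-\frac{\sigma^2}{4\sqrt V}+c\,\varepsilon\sigma+c\,\varepsilon^2V\le2V^{3/2}+c^2\varepsilon^2\sqrt V+c\,\varepsilon^2V.$$

Since $1/4\le V\le d_2$, this is (10) with $\vartheta=1+\mathcal O(\varepsilon^2)$. □

## 4. Discussion

With a $\nu$-normal barrier for $\tilde{\mathcal S}$, a path-following method for the convex reformulation of a fractional program halves its bound on the optimality gap in $\mathcal O(\sqrt\nu)$ iterations [12]. We describe what the theorems give for several kinds of feasible sets.

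Suppose first that there are $m$ constraints, each with a barrier whose parameter is bounded independently of $m$. By Theorem 8, the reformulation multiplies the total parameter by at most $1+\mathcal O(m^{-1/2})$. Thus the standard iteration bound for minimizing a ratio over $\mathcal S$ agrees with the bound for a linear objective in its leading constant, as well as in its order.

Next, let $\mathcal S$ be given by $w\in\mathcal D$ and $f_i(x,w)<0$ for $i=1,\dots,m$. Assume that each $f_i$ is convex on $\mathbb R^n\times\mathcal D$ and is linear or quadratic in $x$ for fixed $w$. Then $-\sum_i\log(-f_i)$ is a sectional barrier with parameter $m$, because a geometric mean of positive concave functions is concave. Theorem 6 gives a parameter $\mathcal O(m+k)$, independently of $n$. An example is
$$f_i(x,w)=x^TP_i(w)^{-1}x-g_i(w),$$
where $g_i$ is concave and $P_i$ is positive definite and concave in the semidefinite order. Neither has to be differentiable.

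Theorem 7 applies to a matrix inequality $B_0(w)+\sum_jx_jB_j\succ0$ of order $N$ in which $B_0$ is concave in the semidefinite order. It gives the parameter $N+k+1$. For large $n$, a bound by the dimension of the epigraph gives only $N(N+1)/2+k+1$.

The sections of a conic hull are homothetic to one another, and this property alone suffices for a dimension-free bound. Let $\mathcal S$ be convex with nonempty sections $\mathcal S_w=c(w)+g(w)\mathcal T$, where $g>0$ and $\mathcal T$ is a bounded set with a $\mu$-self-concordant barrier. Let $w$ be a convex combination of two points, and let $\bar c$ and $\bar g$ be the corresponding combinations of the values of $c$ and $g$. Convexity of $\mathcal S$ gives $\bar c+\bar g\mathcal T\subseteq c(w)+g(w)\mathcal T$. Comparing support functions, we get
$$g(w)\ge\bar g,\qquad \bar c-c(w)\in(g(w)-\bar g)\overline{\mathcal T}.$$
Hence $f=(c,-g)$ is $\tilde{\mathcal T}$-convex, and $\mathcal S=\{(x,w)\mid(x,0)-f(w)\in\tilde{\mathcal T}\}$. Theorem 7 and [5] then give a normal barrier for $\tilde{\mathcal S}$ with parameter $\gamma(\mu)\mu+k+1$.

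These results concern barrier parameters, and hence iteration counts. An evaluation of $\Lambda$ requires a log-concave integral in $k+1$ variables, and each value of the integrand requires a conjugate of a self-concordant function. The integral is one-dimensional in Theorem 8, but an iteration is still more expensive than with (2). We have not optimized the constants in Theorems 6 and 8. For $k=0$ and a barrier without further structure, the bound of [5] is smaller than that of Theorem 6.

Finally, condition (i) of Definition 2 is the only link that we assume between the barriers on different sections. We do not know whether a parameter $\mathcal O(\mu+k)$ is still possible if each section is merely assumed to have some $\mu$-self-concordant barrier.
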